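# Threshold estimation for rough processes under small noise asymptotic: the sign of the jump sets the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe on $[0,T]$ a scalar Volterra process with kernel proportional to $u^{\alpha-1/2}$, $\alpha\in(0,1/2)$, and noise level $\varepsilon\to0$. Its drift jumps by $h$ at an unknown level $\theta^\star$. For a diffusion crossing that level, the best estimation error has order $\varepsilon^2$ for either sign of $h$. We prove that for the rough process it has order $\varepsilon^{1+2\alpha}$ if $h>0$ and $\varepsilon^{3+2\alpha}$ if $h<0$. In the second case, memory holds the path at the threshold for a positive time, even if the drift is positive on both sides, and we obtain the limit laws of the maximum likelihood and Bayes estimators. The identifiability exponent of the noise-free trajectories predicts neither rate, and it ranks the two cases in the wrong order.

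## 1 Introduction

Stochastic Volterra equations describe random systems with memory. Their theory goes back to [3] and covers singular kernels [22]. Such kernels produce paths rougher than Brownian motion, which are used in particular to model volatility [8].

Drift estimation in these models is more recent. Ergodic linear equations are studied in [2]. Gloter and Yoshida treat small noise, by trajectory fitting in [9] and by quasi-likelihood in [10]. Their drift is Lipschitz in the state and smooth in the parameter, and their estimators have error of order $\varepsilon$.

The analysis in [9] starts from the noise-free trajectories $X^0(\theta)$. Identifiability is measured by an exponent $\rho$ such that
$$\mathcal D(\theta)=\int_0^T|b(X^0_t(\theta),\theta)-b(X^0_t(\theta^\star),\theta^\star)|^2dt\ \ge\ c|\theta-\theta^\star|^\rho ,$$
and an error bound is deduced from $\rho$. If the noise did not feed back into the drift, $\mathcal D(\theta)/2\varepsilon^2$ would be the Kullback divergence. The exact exponent $\rho$ therefore suggests an optimal error $\varepsilon^{2/\rho}$. For diffusions this is the right answer in the regular, cusp and threshold models [15, 17, 4]. We ask whether the noise-free trajectories still determine the rate in this way when the process is rough.

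In this work, we answer the question for the threshold model, which lies outside the smoothness assumptions of [9]:
$$X_t=x_0+\varepsilon\int_0^tK(t-s)\,dB_s+\int_0^tK(t-s)\big(b_0(X_s)+h\mathbf 1_{X_s>\theta^\star}\big)ds,\qquad K(u)=\frac{u^{\alpha-1/2}}{\Gamma(\alpha+1/2)} .$$
The prediction fails in both directions. For a constant $b_0$ and a drift that is positive on both sides, the comparison is as follows.

| | $\rho$ | predicted error $\varepsilon^{2/\rho}$ | optimal error |
|---|---|---|---|
| diffusion, either sign [15] | $1$ | $\varepsilon^2$ | $\varepsilon^2$ |
| rough, $h>0$ | $1$ | $\varepsilon^2$ | $\varepsilon^{1+2\alpha}$ |
| rough, $h<0$ | $2-2\alpha$ | $\varepsilon^{1/(1-\alpha)}$ | $\varepsilon^{3+2\alpha}$ |

We prove the two new rates for a general Lipschitz $b_0$, with matching lower bounds and no logarithmic loss. For $h<0$ we also find the limit laws. For $h>0$ we determine the rate only.

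The mechanism is simple. A time $t$ after a crossing, the jump has moved the path by about $ht^{\alpha+1/2}$, which dominates the smooth motion of order $t$. A positive jump therefore expels the path from the threshold, and a negative one sends it back. The noise $\varepsilon t^\alpha$ competes with this effect in a layer of width $\varepsilon^{1+2\alpha}$. The path stays in the layer for a time of order $\varepsilon^2$ if $h>0$, and of order $1$ if $h<0$.

The closest earlier results are those of Kutoyants on diffusions [15, 16, 17], and like him we follow the likelihood approach of [11]. Filippov solutions of equations with memory are studied in [5, 19], and noisy sliding motion without memory in [21]. To our knowledge, sliding created by memory has not been considered in statistics. For $h>0$ we need to control a rough Gaussian path near a first passage time. This is related to work on fractional Brownian motion under a one-sided constraint [1], and above all to Mönch [18], who uses positive association to study it near its maximum.

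Section 2 presents the model and the noise-free trajectories. Section 3 treats $h>0$ and Section 4 treats $h<0$. In Section 5 we compute $\rho$ and the rate of trajectory fitting in an example. Three technical lemmas are proved in Section 6.

## 2 Model and assumptions

Let $B$ be a real Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Fix $\alpha\in(0,1/2)$ and set $\beta=\alpha+1/2$. For $u>0$, let
$$K(u)=u^{\beta-1}/\Gamma(\beta),\qquad L(u)=u^{-\beta}/\Gamma(1-\beta),$$
and let both vanish for $u\le0$. With $\star$ denoting convolution on $[0,\infty)$, we have $K\star L=1$. If $g$ is bounded, $K\star g$ is $\beta$-Hölder with constant $C\|g\|_\infty$. The process
$$Z_t=\int_0^tK(t-s)\,dB_s=K(t)B_t+\int_0^tK'(t-s)(B_s-B_t)\,ds\tag{2.1}$$
is $\alpha$-self-similar, and $\mathbb E|Z_t-Z_s|^2\le C|t-s|^{2\alpha}$. The positive constants $c,C$ may change from line to line and never depend on $\varepsilon$.

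We observe on $[0,T]$ the solution of
$$X=x_0+\varepsilon Z+K\star b(X,\theta^\star),\qquad b(x,\theta)=b_0(x)+h\mathbf 1_{x>\theta},\tag{2.2}$$
where only $\theta^\star\in\Theta$ is unknown. Let $\bar x$ solve $\bar x=x_0+K\star b_0(\bar x)$. We assume the following throughout.

**A1.** The function $b_0$ is bounded and Lipschitz, $\inf b_0>0$, and $h\ne0$.

**A2.** The set $\Theta$ is a compact interval contained in $(x_0,\bar x(T))$, and $\theta^\star$ is an interior point.

The path $X$ and the semimartingale $U=L\star(X-x_0)=\int_0^\cdot b(X_s,\theta^\star)ds+\varepsilon B$ determine each other. By Girsanov's theorem, (2.2) has a weak solution whose law $\mathbb P_{\theta^\star}$ is unique, and the likelihood is
$$\mathbb L(\theta)=\exp\Big(\frac1{\varepsilon^2}\int_0^Tb(X_t,\theta)\,dU_t-\frac1{2\varepsilon^2}\int_0^Tb(X_t,\theta)^2dt\Big).$$
It has a version continuous in $\theta$, by (4.4) below, whose proof does not use the sign of $h$. The maximum likelihood and Bayes estimators are
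$$\hat\theta_\varepsilon\in\operatorname*{arg\,max}_\Theta\mathbb L,\qquad \tilde\theta_\varepsilon=\int_\Theta\theta\,\mathbb L(\theta)\,d\theta\Big/\int_\Theta\mathbb L(\theta)\,d\theta .$$

We use the time unit $\lambda$, the space unit $\delta$ and the rescaled process $Y$ defined by
$$\lambda=\varepsilon^2/h^2,\qquad \delta=\varepsilon\lambda^\alpha=|h|\lambda^\beta=|h|^{-2\alpha}\varepsilon^{1+2\alpha},\qquad Y_t=(X_t-\theta^\star)/\delta .$$
Put $I_y=(0,y]$ for $y\ge0$ and $I_y=(y,0]$ for $y<0$. Then
$$\Lambda(y):=\frac{\mathbb L(\theta^\star+\delta y)}{\mathbb L(\theta^\star)}=e^{M(y)-A(y)/2},$$
where
$$M(y)=-\frac{\operatorname{sgn}(hy)}{\sqrt\lambda}\int_0^T\mathbf 1_{I_y}(Y_t)\,dB_t,\qquad A(y)=\frac1\lambda\int_0^T\mathbf 1_{I_y}(Y_t)\,dt .$$
Our lower bounds come from the two-point inequality. For $\theta_0=\theta^\star$, $\theta_1=\theta^\star+\delta y$ and any estimator $\check\theta$,
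$$\max_{i=0,1}\mathbb P_{\theta_i}\big(|\check\theta-\theta_i|\ge\delta|y|/2\big)\ge\tfrac12\mathbb E[1\wedge\Lambda(y)].\tag{2.3}$$

We need two maximum principles, proved in Section 6. The first is a form of the known convexity inequality for fractional derivatives (see [14]). The second says that a restoring force removes a small discrepancy in finite time, despite the memory.

**Lemma 2.1.** *Let $g$ be bounded and measurable.*

*1) If $d=K\star g$ and $a\ge0$, then $(d-a)^+\le K\star(g\mathbf 1_{d>a})$. In particular, if $g\le Cd$ a.e. on $\{d>0\}$, then $d\le0$.*

*2) Let $0\le t_0<t_1$, $e>0$ and $d=K\star g+\chi$, where $\chi(s)$ is a constant multiple of $\int_0^{s\wedge t_0}K(s-u)dB_u$. The following holds outside a null set that does not depend on $g$. If*
$$g\le-e\ \text{ a.e. on }\{s\in[t_0,t_1]:d(s)>0\}\qquad\text{and}\qquad\max_{[0,t_1]}d\le \frac{e(t_1-t_0)^\beta}{\Gamma(1+\beta)},$$
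*then $d(t_1)\le0$.*

For a continuous $w$ with $w(0)=0$, consider the equation in Filippov's sense
$$x=x_0+w+K\star\big(b_0(x)+h\eta\big),\qquad\mathbf 1_{x>\theta}\le\eta\le\mathbf 1_{x\ge\theta}.\tag{2.4}$$

**Lemma 2.2.** *Let $h\le0$, and let $x_0,\theta$ be arbitrary. Then (2.4) has a unique continuous solution, and $\|x-\tilde x\|_\infty\le C\|w-\tilde w\|_\infty$ on $[0,T]$ for the solutions with inputs $w,\tilde w$. If $b_0$ is constant, one can take $C=2$ for every $T$.*

*Proof.* For existence, replace the indicator by Lipschitz approximations, and use the Arzelà–Ascoli theorem for $x$ and weak-$*$ compactness for $\eta$.

Next write $d=(x-w)-(\tilde x-\tilde w)=K\star g$ and $a=\|w-\tilde w\|_\infty$. On $\{d>a\}$ we have $0<x-\tilde x\le(d-a)+2a$. Hence $\eta\ge\tilde\eta$ and $g\le\operatorname{Lip}(b_0)((d-a)+2a)$ there. Lemma 2.1 and the fractional Gronwall inequality [23] give $(d-a)^+\le C\operatorname{Lip}(b_0)\,a$. Exchanging the two solutions completes the proof. ∎

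We denote by $X^0(\theta)$ the solution of (2.4) with $w=0$.

**Lemma 2.3.** *The function $\bar x$ is strictly increasing and is $\mathcal C^1$ on $(0,\infty)$. For $\theta\in\Theta$, define $\tau=\tau(\theta)\in(0,T)$ by $\bar x(\tau)=\theta$. Then $X^0(\theta)$ is unique and equals $\bar x$ on $[0,\tau]$.*

*1) If $h>0$, then $X^0_t(\theta)>\theta$ for $t>\tau$.*

*2) If $h<0$, the function*
$$p(t)=\frac1{|h|}\Big(b_0(\theta)-\int_0^\tau L(t-s)\bar x'(s)\,ds\Big),\qquad t\ge\tau,\tag{2.5}$$
*is continuous and strictly increasing from $0$ to $b_0(\theta)/|h|$. Let $\sigma=\inf\{t:p(t)=1\}\in(\tau,\infty]$. On $[\tau,\sigma)$ we have $X^0(\theta)=\theta$ and $\eta=p$. For $t>\sigma$ we have $X^0_t(\theta)>\theta$.*

*Proof.* We first record a monotonicity property (compare [7]). Let $F(t,x)$ be bounded, uniformly Lipschitz in $x$ and nondecreasing in $t$, with $F(0,x_1)\ge0$. Then the solution of $x=x_1+K\star F(\cdot,x)$ is nondecreasing. Indeed, put $x_e(t)=x((t-e)^+)$. Then $x_e-x=K\star g$ with $g\le F(\cdot,x_e)-F(\cdot,x)$, so $x_e\le x$ by Lemma 2.1.

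Thus $\bar x$ is nondecreasing. The function $b_0(\bar x)-b_0(x_0)$ is $\beta$-Hölder and vanishes at $0$. Since $2\beta>1$, its convolution with $K$ is $\mathcal C^1$ by the Hardy–Littlewood theorem [20, Theorem 3.1]. So $\bar x$ is $\mathcal C^1$ on $(0,\infty)$ and $L\star\bar x'=b_0(\bar x)$. On an interval where $\bar x$ is constant, the left side would be zero or strictly decreasing, and the right side a positive constant. Hence there is no such interval.

Every solution agrees with $\bar x$ until it reaches $\theta$. If $h>0$, Lemma 2.1 gives $x\ge\bar x$ for any choice of $\eta\ge0$. So (2.4) holds exactly when $\eta=\mathbf 1_{t>\tau}$ a.e., which proves 1).

Let $h<0$ and $v=L\star(\bar x'\mathbf 1_{[0,\tau]})$, so that $x_0+K\star v=\bar x\wedge\theta$. We have $v=b_0(\bar x)$ on $(0,\tau]$. After $\tau$, $v=b_0(\theta)+hp$ decreases continuously and strictly to $0$. Therefore $\bar x\wedge\theta$ solves (2.4) up to time $\sigma$. If $\sigma<\infty$, continue it by the solution of
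$$x(t)=\theta+\int_\sigma^tK(t-s)\big(b_0(x(s))+h-v(s)\big)ds .$$
This solution is nondecreasing by the first paragraph. It cannot equal $\theta$ on an interval $[\sigma,\sigma+e]$, because $b_0(\theta)+h-v>0$ after $\sigma$. Hence $x>\theta$ after $\sigma$, and (2.4) holds there with $\eta=1$. Uniqueness follows from Lemma 2.2. ∎

So for $h<0$ the trajectory has a plateau, however small $|h|$ is. From now on, $\tau$, $\sigma$ and $p(\cdot)$ refer to $\theta^\star$.

## 3 Rate of convergence for a positive jump

**Theorem 3.1.** *Assume $h>0$. Then*
$$\tilde\theta_\varepsilon-\theta^\star=O_{\mathbb P}(\varepsilon^{1+2\alpha}).$$
*This rate is optimal: there is $c>0$ such that every family of estimators $\check\theta_\varepsilon$ satisfies*
$$\liminf_{\varepsilon\to0}\ \max_{\theta\in\{\theta^\star,\theta^\star+\delta\}}\mathbb P_\theta\big(|\check\theta_\varepsilon-\theta|\ge\delta/2\big)\ge c,\qquad\delta=h^{-2\alpha}\varepsilon^{1+2\alpha}.$$

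The theorem rests on the following description of the crossing, which is proved at the end of the section. Set
$$S=\inf\{t:Y_t>0\}\wedge T,\qquad S'=\sup\{t\le T:Y_t\le1\},\qquad\Xi=\sup_{t\le T}\frac{|Y_t|}{1+|t-S|/\lambda}.$$

**Proposition 3.2.** *If $h>0$, then $S\to\tau$ in probability, $S'-S=O_{\mathbb P}(\lambda)$ and $\Xi=O_{\mathbb P}(1)$.*

*Proof of Theorem 3.1.* We have $A(1)\le(S'-S)/\lambda=O_{\mathbb P}(1)$. The stochastic integrals $M(1)$ and $\int_0^1M(y)dy$ have brackets at most $A(1)$, so they are $O_{\mathbb P}(1)$ too. In particular $\log\Lambda(1)=O_{\mathbb P}(1)$, and (2.3) gives the lower bound.

For the upper bound, let $\mathbb U=(\Theta-\theta^\star)/\delta$, so that
$$(\tilde\theta_\varepsilon-\theta^\star)/\delta=\int_{\mathbb U}y\Lambda(y)\,dy\Big/\int_{\mathbb U}\Lambda(y)\,dy .$$
By Jensen's inequality, for small $\varepsilon$ the denominator is at least $\exp(\int_0^1M(y)dy-A(1)/2)$. Its inverse is thus $O_{\mathbb P}(1)$.

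We turn to the numerator. Let $\Omega_m$ be the event that $\Xi<m$, $S'-S\le m\lambda$ and $S\in[\tau/2,(\tau+T)/2]$. Its probability is close to $1$ for large $m$ and small $\varepsilon$. On $\Omega_m$:

- if $y<0$, then $Y_t\in I_y$ for $S-\lambda(|y|/m-1)\le t\le S$;
- if $y>0$, then $Y_t\in I_y$ for $S'<t\le S+\lambda(y/m-1)$.

These times lie in $[0,T]$, since $\lambda|y|\le C\lambda^{1-\beta}\to0$ on $\mathbb U$. Hence $A(y)\ge|y|/m-m-1$ for all $y\in\mathbb U$. As $\mathbb E[\Lambda(j)^{1/2}e^{A(j)/8}]=1$, every integer $j\in\mathbb U$ satisfies
$$\mathbb P\big(\Omega_m,\ \Lambda(j)>e^{-|j|/(8m)}\big)\le C(m)\,e^{-|j|/(16m)}.$$
For large $J$, the event $\Omega'$ that $\Lambda(j)\le e^{-|j|/(8m)}$ for all integers $j\in\mathbb U$ with $|j|\ge J$ therefore has probability close to $1$.

Let $j$ be $y$ rounded towards $0$. Then $\Lambda(y)/\Lambda(j)$ is the terminal value of an exponential martingale, so it has mean $1$, as does $\Lambda(y)$. It follows that
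$$\mathbb E\Big[\mathbf 1_{\Omega'}\int_{\mathbb U}|y|\Lambda(y)\,dy\Big]\le J^2+2\sum_{j\ge J}(j+1)e^{-j/(8m)} .$$
The numerator is thus $O_{\mathbb P}(1)$. ∎

For Proposition 3.2, the uniform modulus of continuity of $Z$ would cost a logarithm. The next lemma, proved in Section 6, removes this loss at a first passage time. Set
$$\varphi(t)=(\theta^\star-\bar x(t))/\varepsilon,\qquad S^0=\inf\{t:Z_t>\varphi(t)\}\wedge T,$$
and for $r>0$,
$$\omega_r(u)=u^\alpha\max(u/r,\,r/u)^{\alpha/2},\qquad N_{t,r}(f)=\sup_{s\in[0,T],\,s\ne t}\frac{|f_s-f_t|}{\omega_r(|s-t|)} .$$

**Lemma 3.3.** *1) We have $\lim_{m\to\infty}\limsup_{\varepsilon\to0}\sup_{r>0}\mathbb P(N_{S^0,r}(Z)>m)=0$.*

*2) Let $E_j$ be the event that $Z_{S^0+\lambda s}>Z_{S^0}$ for all $s\in[2^j,2^{j+1}]$. For every $j_0$,*
$$\lim_{J\to\infty}\liminf_{\varepsilon\to0}\mathbb P\Big(\bigcup_{j_0\le j<j_0+J}E_j\Big)=1 .$$

*Proof of Proposition 3.2.* Let $\bar X$ solve (2.2) with $h=0$. Then $X=\bar X$ on $[0,S]$, and $S$ is also the first passage time of $\bar X$ above $\theta^\star$. By Lemma 2.2, $\|\bar X-\bar x\|_\infty\le C\varepsilon\|Z\|_\infty$. Hence $S\to\tau$.

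Write $\bar X=\bar x+\varepsilon\tilde Z$, where $\tilde Z=Z+K\star\kappa$ and $\kappa=\varepsilon^{-1}(b_0(\bar X)-b_0(\bar x))\mathbf 1_{[0,T]}$. By Girsanov's theorem, $\tilde Z$ has the law of $Z$ under a measure $\tilde{\mathbb P}$. Since $|\kappa|\le C\|Z\|_\infty$,
$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\int\kappa\,dB+\frac12\int\kappa^2dt=O_{\mathbb P}(1).$$
The inequality $\mathbb P(E)\le e^m\tilde{\mathbb P}(E)+\mathbb P(\log\frac{d\mathbb P}{d\tilde{\mathbb P}}>m)$ then shows that Lemma 3.3 holds under $\mathbb P$ for the pair $(\tilde Z,S)$.

The difference $D=X-\bar X=K\star(b_0(X)-b_0(\bar X)+h\mathbf 1_{Y>0})$ satisfies $0\le D_t\le C(t-S)_+^\beta$, the lower bound coming from Lemma 2.1. On $\{S<T\}$ and for $t=S+\lambda s$,
$$Y_t=\frac{\bar x(t)-\bar x(S)}\delta+\frac{\tilde Z_t-\tilde Z_S}{\lambda^\alpha}+\frac{D_t}\delta .\tag{3.1}$$
The first and third terms are bounded by $C|s|^\beta$. The second is bounded by $N_{S,\lambda}(\tilde Z)\max(|s|^{\alpha/2},|s|^{3\alpha/2})$. This proves $\Xi=O_{\mathbb P}(1)$.

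It remains to bound $S'-S$. Fix a large $m$, and then $j_0$ such that $s^\beta/4-ms^{3\alpha/2}>1$ for $s\ge2^{j_0}$. For large $J$, with probability close to $1$, we have $N_{S,\lambda}(\tilde Z)\le m$ and some $E_j$ with $j_0\le j<j_0+J$ occurs for $(\tilde Z,S)$. Put $R=2^j$. By (3.1), $Y_{S+\lambda s}>0$ for $s\in[R,2R]$.

Let $r_0<T-\tau$ be a small constant. Suppose that $2R\le s\le r_0/\lambda$ and that $Y>0$ on $[S+\lambda R,S+\lambda s)$. Using $|b_0(X)-b_0(\bar X)|\le Cr_0^\beta$ on $[S,S+r_0]$, we get
$$\frac{D_{S+\lambda s}}\delta\ge\frac{(s/2)^\beta-Cr_0^\beta s^\beta}{\Gamma(1+\beta)}\ge\frac{s^\beta}4 .$$
Then (3.1) gives $Y_{S+\lambda s}>1$. So $Y$ cannot return to $0$ on $[S+2\lambda R,S+r_0]$, and it exceeds $1$ on that whole interval.

For $t\ge S+r_0$ we have $X_t\ge\bar X_t\ge\bar x(S+r_0)-O_{\mathbb P}(\varepsilon)$. This exceeds $\theta^\star+\delta$ with probability tending to $1$. Hence $S'-S\le2^{j_0+J}\lambda$ with probability close to $1$. ∎

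## 4 Asymptotic law of the estimators for a negative jump

The first step is to describe the fluctuations of $X$ on the plateau. We begin with a density estimate, proved in Section 6.

**Lemma 4.1.** *Let $r\in(0,1]$ and $\zeta=\zeta_0+\int_0^rK(r-s)(\mu_s\,ds+dB_s)$, where $\zeta_0$ is $\mathcal F_0$-measurable and $\mu$ is progressively measurable with $|\mu|\le C_0$. Given $\mathcal F_0$, the variable $\zeta$ has a density $f\le Cr^{-\alpha}$. If $r=1$, then $|f(x)-f(x')|\le C|x-x'|^{1/2}$, and $f(x)\ge c(m)>0$ whenever $|x-\zeta_0|\le m$. The constants depend only on $\alpha$, $C_0$ and $m$.*

For $p\in(0,1)$, consider the local equation
$$y^p_s=Z_s+\int_0^sK(s-u)\big(p-\mathbf 1_{y^p_u>0}\big)du,\qquad s\ge0.\tag{4.1}$$
Lemma 2.2 gives a unique adapted Filippov solution. By Lemma 4.1 it spends no time at $0$, so it solves (4.1). The noise-free solution is $0$, and therefore
$$\sup_{s\le R}|y^p_s|\le2\sup_{s\le R}|Z_s| .\tag{4.2}$$
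Let $F^p_s$ be the distribution function of $y^p_s$.

**Proposition 4.2.** *For every $p\in(0,1)$, the density of $y^p_s$ at $0$ has a limit $\ell(p)$ as $s\to\infty$. The function $\ell$ is bounded, continuous and positive. For $p$ outside a countable set $\mathcal N$, $F^p_s$ converges to a distribution function $F^p$, and for every $x$,*
$$\lim_{p'\to p}\limsup_{s\to\infty}|F^{p'}_s(x)-F^p(x)|=0,\qquad|F^p(x)-F^p(0)-\ell(p)x|\le C|x|^{3/2}.$$

*Proof. Step 1: comparison of different times.* By Lemma 2.1, $y^p$ is nondecreasing in $p$. Let $1\le R\le R'\le R^2$ and $0<e<\min(p,1-p)$. Let $\tilde y$ vanish up to time $R'-R$, and from then on solve (4.1) with parameter $p+e$ and the same Brownian increments. Then $\tilde y_{R'}$ has the law of $y_R^{p+e}$.

The difference $d=y^p-\tilde y$ has the form required in Lemma 2.1 2), with $t_0=R'-R$, $t_1=R'$, and $g\le-e$ where $d>0$. By (4.2), $\mathbb E\sup_{[0,R']}|d|\le CR^{2\alpha}$. Hence
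$$\mathbb P(y^p_{R'}>\tilde y_{R'})\le CR^{2\alpha-\beta}/e .$$
The symmetric bound holds with $p-e$. Since $\alpha<1/2$, the number $\nu=(\beta-2\alpha)/2$ is positive. Choose $e=R^{-\nu}$ and iterate along $R,R^2,R^4,\dots$ This gives, whenever $2R^{-\nu}<\min(p,1-p)$,
$$F_R^{p+2R^{-\nu}}-CR^{-\nu}\le F^p_{R'}\le F_R^{p-2R^{-\nu}}+CR^{-\nu}\qquad\text{for all }R'\ge R.\tag{4.3}$$
In particular, the family $(y^p_s)_{s\ge0}$ is tight.

*Step 2: convergence outside a countable set.* Let $\overline F^p$ and $\underline F^p$ be the upper and lower limits of $F^p_s$. By (4.3), $\overline F^{p'}\le\underline F^p$ for $p<p'$. So $\overline F^{p'}$ and $\underline F^{p'}$ have a common limit $F^{p+}$ as $p'\downarrow p$, and a common limit $F^{p-}$ as $p'\uparrow p$. Moreover,
$$F^{p+}\le\underline F^p\le\overline F^p\le F^{p-}.$$
For fixed $x$, the open intervals $(F^{p+}(x),F^{p-}(x))$ are disjoint, so only countably many are nonempty.

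By Lemma 4.1, for $s\ge1$ the function $F^p_s$ belongs to the class $\mathcal C$ of $[0,1]$-valued functions whose derivative is bounded by $C$ and $\frac12$-Hölder with constant $C$. This class is compact for pointwise convergence, and in it pointwise convergence implies convergence of the derivatives. Considering rational $x$, we obtain $F^{p+}=F^{p-}=:F^p$ outside a countable set $\mathcal N$.

*Step 3: the density at zero.* Let $p\notin\mathcal N$. Taking expectations in (4.1) gives
$$s^{-\beta}\,\mathbb E y^p_s\to\big(p-1+F^p(0)\big)/\Gamma(1+\beta).$$
The left side tends to $0$ by (4.2), so $F^p(0)=1-p$.

For any $p$, it follows that $F^{p+}\le F^{p-}$ are two elements of $\mathcal C$ that agree at $0$. They thus have the same derivative at $0$, which we call $\ell(p)$. Every limit point of $F^p_s$ lies between them, so $(F^p_s)'(0)\to\ell(p)$. For every $p$ we also have $\ell(p')\to\ell(p)$ as $p'\to p$ outside $\mathcal N$, and this implies that $\ell$ is continuous.

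Finally, apply Lemma 4.1 on $[s-1,s]$. The corresponding variables $\zeta_0$ are tight because the $y^p_s$ are. The lower bound of that lemma gives $\ell(p)>0$. ∎

**Lemma 4.3.** *Assume $h<0$. For every $x>0$,*
$$\int_0^T\mathbf 1_{(0,x]}(Y_t)\,dt\ \longrightarrow\ \int_\tau^{\sigma\wedge T}\big(F^{p(t)}(x)-F^{p(t)}(0)\big)dt\qquad\text{in }\mathbf L^2 .$$

*Proof.* By Lemma 2.2, $\|X-X^0(\theta^\star)\|_\infty=O_{\mathbb P}(\varepsilon)$. Hence $|Y_t|\to\infty$ for $t\notin[\tau,\sigma]$.

Fix $t\in(\tau,\sigma\wedge T)$ and a small $e>0$. Choose $r<t-\tau$ such that $|p(s)-p(t)|\le e/3$ on $[t-r,t]$. Let $y^\pm$ vanish up to time $t-r$ and then solve
$$y^\pm_s=\int_{t-r}^sK(s-u)\big[|h|\big(p(t)\pm e-\mathbf 1_{y^\pm_u>0}\big)du+\varepsilon\,dB_u\big].$$
By scaling, $y^\pm_t/\delta$ has distribution function $F^{p(t)\pm e}_{r/\lambda}$.

We apply Lemma 2.1 2) to $d=X-X^0(\theta^\star)-y^+$. For $s\in[t-r,t]$,
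$$g(s)=b_0(X_s)-b_0(\theta^\star)+|h|\big(p(s)-p(t)-e\big)-|h|\big(\mathbf 1_{X_s>\theta^\star}-\mathbf 1_{y^+_s>0}\big).$$
Where $d>0$, the last bracket is nonnegative, so $g\le-|h|e/3$ with probability tending to $1$. Also $\sup|d|=O_{\mathbb P}(\varepsilon)$. The same argument applies to $y^-$, and so
$$\mathbb P\big(y^-_t\le X_t-\theta^\star\le y^+_t\big)\to1 .$$

For two distinct times $t,t'$ and small $r$, the comparison variables use disjoint Brownian increments and are independent. Let $\varepsilon\to0$ and then $e\to0$. By Proposition 4.2, $(Y_t,Y_{t'})$ converges in law to $F^{p(t)}\otimes F^{p(t')}$ whenever $p(t),p(t')\notin\mathcal N$. Since $p(\cdot)$ is strictly increasing, this excludes only countably many times. Dominated convergence gives the convergence of the first two moments, and the lemma follows. ∎

The likelihood involves much shorter intervals, of length of order $\lambda$ in the scale of $Y$. Set
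$$\bar\ell=\int_\tau^{\sigma\wedge T}\ell(p(t))\,dt\in(0,\infty).$$

**Lemma 4.4.** *Assume $h<0$.*

*1) For all $u,u'$,*
$$\mathbb E|M(\lambda u)-M(\lambda u')|^4\le C|u-u'|^2.\tag{4.4}$$

*2) For every $u$, $A(\lambda u)\to\bar\ell|u|$ in probability.*

*3) There is $x_1>0$ such that, with probability tending to $1$, $A(\lambda u)\ge\frac14\bar\ell\min(|u|,x_1/\lambda)$ for all $|u|\ge1$.*

*Proof.* For a bounded interval $I$, define
$$\chi_t=\frac{\mathbf 1_I(Y_t)}{|I|},\quad\bar\chi_t=\mathbb E[\chi_t\mid\mathcal F_{(t-\lambda)^+}],\quad\mathcal A(I)=\int_0^T\chi_t\,dt,\quad\mathcal R(I)=\int_0^T(\chi_t-\bar\chi_t)\,dt .$$
Then $A(\lambda u)=|u|\,\mathcal A(I_{\lambda u})$. Let $k(t)=\max(1,(t/\lambda)^{-\alpha})$. After rescaling, Lemma 4.1 gives $\mathbb E[\chi_t\mid\mathcal F_s]\le Ck(t-s)$ for $s<t$. Therefore
$$\mathbb E[\chi_s\chi_t]+\mathbb E[\bar\chi_s\bar\chi_t]\le Ck(s)k(t-s).$$
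This yields $\mathbb E\mathcal A(I)^2\le C$, and 1) follows from the Burkholder–Davis–Gundy inequality.

The variables $\chi_s-\bar\chi_s$ and $\chi_t-\bar\chi_t$ are orthogonal when $t-s\ge\lambda$. Hence, uniformly in $I$,
$$\mathbb E\mathcal R(I)^2\le C\int_0^Tk\int_0^\lambda k\le C\lambda .\tag{4.5}$$
If $I\subset[-x,x]$, the Hölder bound of Lemma 4.1 for $t\ge\lambda$ and its upper bound for $t<\lambda$ give
$$|\mathcal A(I)-\mathcal A((0,x])|\le C(\sqrt x+\lambda)+|\mathcal R(I)|+|\mathcal R((0,x])| .\tag{4.6}$$
By Lemma 4.3 and Proposition 4.2, $\mathcal A((0,x])$ converges to a constant within $C\sqrt x$ of $\bar\ell$. Taking $I=I_{\lambda u}$, and letting $\varepsilon\to0$ and then $x\to0$, proves 2).

For 3), fix $x=x_1$ small and consider the points $u=\pm2^j$ with $1\le2^j\le x_1/\lambda$. There are $O(\log(1/\lambda))$ of them. By (4.5), (4.6) and a union bound, with probability tending to $1$ all of them satisfy $\mathcal A(I_{\lambda u})\ge\bar\ell/2$. We conclude by the monotonicity of $A$ on each half-line. ∎

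Let $W$ be a two-sided standard Brownian motion, and set
$$\hat u=\operatorname*{arg\,max}_u\big(W_u-|u|/2\big),\qquad\tilde u=\frac{\int ue^{W_u-|u|/2}du}{\int e^{W_u-|u|/2}du}.$$

**Theorem 4.5.** *Assume $h<0$, and set*
$$\mathcal I=|h|^{2+2\alpha}\int_\tau^{\sigma\wedge T}\ell(p(t))\,dt\in(0,\infty).$$
*Then*
$$\varepsilon^{-(3+2\alpha)}\big(\hat\theta_\varepsilon-\theta^\star,\ \tilde\theta_\varepsilon-\theta^\star\big)\ \xrightarrow{\ \mathrm{law}\ }\ \mathcal I^{-1}(\hat u,\tilde u).$$
*This rate is optimal: for $u>0$, $r_\varepsilon=u\,\varepsilon^{3+2\alpha}$ and every family of estimators $\check\theta_\varepsilon$,*
$$\liminf_{\varepsilon\to0}\ \max_{\theta\in\{\theta^\star,\theta^\star+r_\varepsilon\}}\mathbb P_\theta\big(|\check\theta_\varepsilon-\theta|\ge r_\varepsilon/2\big)\ge\Phi\big(-\sqrt{\mathcal Iu}/2\big),$$
*where $\Phi$ is the standard normal distribution function.*

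*Proof.* A linear combination of variables $M(\lambda u_i)$ is a Brownian stochastic integral. By Lemma 4.4 2), its bracket converges to the variance of the same combination of the $W_{\bar\ell u_i}$. The finite-dimensional laws therefore converge, and (4.4) gives tightness. Hence, in law and locally uniformly in $u$,
$$\log\Lambda(\lambda u)\ \longrightarrow\ W_{\bar\ell u}-\bar\ell|u|/2 .\tag{4.7}$$
Since $\lambda\delta=|h|^{-2-2\alpha}\varepsilon^{3+2\alpha}$, the lower bound follows from (2.3) and the identity $\mathbb E[1\wedge e^{W_a-a/2}]=2\Phi(-\sqrt a/2)$.

We now control large $u$. By (4.4), Kolmogorov's criterion and scaling, $\mathbb E\sup_{|u|\le R}|M(\lambda u)|^4\le CR^2$. As $\beta<1$, we can fix $\gamma\in(\frac12,\frac1{1+\beta})$. Summing over dyadic $R$ gives
$$\sup_{|u|\ge1}|M(\lambda u)|/|u|^\gamma=O_{\mathbb P}(1).$$
If $\theta^\star+\lambda\delta u\in\Theta$, then $|u|\le C\lambda^{-1-\beta}$. For such $u$ with $|u|\ge1$, Lemma 4.4 3) gives $A(\lambda u)\ge c|u|^{1/(1+\beta)}$. So for large $R$ and small $\varepsilon$, with probability close to $1$,
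$$\Lambda(\lambda u)\le\exp\big(-c|u|^{1/(1+\beta)}\big)\qquad\text{for all admissible }|u|\ge R .$$
On this event the maximiser lies in $[-R,R]$, and the tails of the integrals defining $\tilde\theta_\varepsilon$ are uniformly small. The limit in (4.7) has an a.s. unique maximiser, so the continuous mapping theorem gives the result. ∎

**Remark 4.6.** The pair $(\hat u,\tilde u)$ is the usual change-point limit [11], while the rate and the constant $\mathcal I$ are new. Information accumulates along the whole plateau, whereas a diffusion that crosses the threshold is informative only near one instant. The function $\ell$ depends only on $\alpha$, and we have no closed form for it.

## 5 An explicit example

Let $b_0$ be constant. Then $\bar x(t)=x_0+b_0t^\beta/\Gamma(1+\beta)$, and $\theta\mapsto\tau(\theta)$ is smooth with positive derivative. Let $\mathsf B$ be the distribution function of the Beta$(\beta,1-\beta)$ law. For $h<0$, formula (2.5) becomes
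$$p(t)=\frac{b_0}{|h|}\big(1-\mathsf B(\tau/t)\big).$$
If $b_0+h>0$, the plateau ends at $\sigma=\tau/\mathsf B^{-1}(1+h/b_0)$.

Write $X^0(\theta)=x_0+K\star\mathsf b_\theta$, so that $\mathsf b_\theta$ is the drift along the trajectory, with its Filippov value on the plateau. The quantity used in [9] is then $\mathcal D(\theta)=\int_0^T|\mathsf b_\theta-\mathsf b_{\theta^\star}|^2dt$. The trajectory fitting estimator $\theta^{\rm TF}_\varepsilon$ minimises $\|X-X^0(\theta)\|_2$ over $\Theta$, where $\|\cdot\|_2$ is the norm of $\mathbf L^2(0,T)$.

**Proposition 5.1.** *1) On $\Theta$ we have $\mathcal D(\theta)\asymp|\theta-\theta^\star|^\rho$, with $\rho=1$ if $h>0$ and $\rho=2-2\alpha$ if $h<0$.*

*2) Assume that $h>0$, or that $h<0$ and $\sigma<T$. Then $\varepsilon^{-1}(\theta^{\rm TF}_\varepsilon-\theta^\star)$ is tight and all its limit laws have a density. The error of trajectory fitting thus has exact order $\varepsilon$, which is not optimal.*

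*Proof.* 1) Let $\tau_1<\tau_2=\tau_1+e$ be the two hitting times, so that $e\asymp|\theta-\theta^\star|$. If $h>0$, then $\mathcal D(\theta)=h^2e$.

If $h<0$, then $\mathsf b_\theta(t)=V(t/\tau(\theta))$ with $V(s)=\max(b_0\mathsf B(1/s),\,b_0+h)$. The function $V$ is constant on $(0,1]$, and then $V'(s)=-cs^{-1}(s-1)^{-\beta}$ until $V$ reaches $b_0+h$. Therefore $|\mathsf b_\theta-\mathsf b_{\theta^\star}|$ vanishes before $\tau_1$ and is:

- at least $c(t-\tau_1)^{1-\beta}$ on $[\tau_1,\tau_2]$;
- at most $Ce^{1-\beta}$ on $[\tau_1,\tau_2+e]$;
- at most $Ce(t-\tau_2)^{-\beta}$ afterwards.

As $2\beta>1$, we obtain $\mathcal D(\theta)\asymp e^{3-2\beta}=e^{2-2\alpha}$.

2) The map $\theta\mapsto X^0(\theta)\in\mathbf L^2(0,T)$ is injective. It is $\mathcal C^1$, because $K\in\mathbf L^2(0,T)$ and $V'\in\mathbf L^1$. Its derivative $\dot X$ at $\theta^\star$ is $-h\tau'K(\cdot-\tau)$ if $h>0$ and $K\star\partial_\theta\mathsf b_\theta$ if $h<0$. In both cases $\dot X$ has a strict constant sign on $(\tau,T]$.

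Next, $\|X-X^0(\theta^\star)\|_2=O_{\mathbb P}(\varepsilon)$. For $h<0$ this is Lemma 2.2. For $h>0$ the norm is at most $\varepsilon\|Z\|_2+h\|K\|_2(|S-\tau|+S'-S)$, and we use Proposition 3.2 and $\bar x(S)-\bar x(\tau)=-\varepsilon Z_S$. So the estimator is consistent, and the first order condition gives
$$\theta^{\rm TF}_\varepsilon-\theta^\star=\langle X-X^0(\theta^\star),\dot X\rangle/\|\dot X\|_2^2+o_{\mathbb P}(\varepsilon).$$

Fix $t_1<T$ with $t_1>\tau$ if $h>0$, and $t_1>\sigma$ if $h<0$. With probability tending to $1$, $X>\theta^\star$ on $[t_1,T]$. On that event, $X$ is the sum of an $\mathcal F_{t_1}$-measurable path and $\varepsilon Z^1$, where $Z^1_t=\int_{t_1}^{t\vee t_1}K(t-s)dB_s$. The variable $\langle Z^1,\dot X\rangle$ is a nondegenerate Gaussian variable independent of $\mathcal F_{t_1}$. Every limit law therefore has a Gaussian convolution factor. ∎

## 6 Appendix

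*Proof of Lemma 2.1.* 1) For $f\in\mathcal C^1$ with $f(0)=0$, we have $f=K\star(L\star f')$ and
$$(L\star f')(t)=L(t)f(t)+\int_0^t\big(f(t)-f(s)\big)|L'(t-s)|\,ds .$$
Let $g\in\mathcal C_c^\infty(0,\infty)$, and let $\phi$ be convex and $\mathcal C^1$ with $\phi(0)=0$. The formula gives $L\star(\phi(d))'\le\phi'(d)\,(L\star d')=\phi'(d)g$. Hence $\phi(d)\le K\star(\phi'(d)g)$. This extends to bounded $g$ by bounded a.e. approximation. Now let $\phi'$ increase to $\mathbf 1_{(a,\infty)}$. The last assertion follows from Gronwall's inequality.

2) By (2.1), $\chi$ depends continuously on $B_{\cdot\wedge t_0}$ in a Hölder norm of order between $1-\beta$ and $1/2$. Piecewise linear interpolation thus gives bounded functions $g_n$, vanishing after $t_0$, such that $a_n=\|\chi-K\star g_n\|_\infty\to0$.

Let $m=e(t_1-t_0)^\beta/\Gamma(1+\beta)$ and $d_n=K\star(g+g_n+e\mathbf 1_{[t_0,t_1]})$. If $s\le t_1$ and $d_n(s)>m+a_n$, then
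$$d(s)>m-e(s-t_0)_+^\beta/\Gamma(1+\beta)\ge0 .$$
Since $d\le m$, this forces $s>t_0$. So the integrand defining $d_n$ is a.e. nonpositive on $\{d_n>m+a_n\}$, and 1) gives $d_n\le m+a_n$. At $t_1$ this yields $d(t_1)\le2a_n$, and we let $n\to\infty$. ∎

*Proof of Lemma 3.3.* We combine the FKG inequality with a shift, as is usual in the study of entropic repulsion. For the sign structure of Step 1 in the case of fractional Brownian motion, see [6, 18].

*Step 1: the covariance.* Let $\mathsf R(s,t)=\mathbb E[Z_sZ_t]$, $\Delta=T2^{-n}$ and $\mathbb T=\{\Delta,2\Delta,\dots,T\}$. For $a\in\mathbb R^{\mathbb T}$,
$$q(a):=a^*\mathsf R^{-1}a=\min\{\|g\|^2_{\mathbf L^2(0,\infty)}:K\star g=a\text{ on }\mathbb T\}.$$
Let $f\in H^1(\mathbb R)$ vanish on $(-\infty,0]$, and put $g=L\star f'$. Then $K\star g=f$, and by Plancherel's theorem
$$\|g\|^2_{\mathbf L^2(0,\infty)}=c_\beta\iint_{\mathbb R^2}\frac{|f(x)-f(y)|^2}{|x-y|^{1+2\beta}}\,dx\,dy .$$
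These $g$ form a dense subspace, since they include all functions in $\mathcal C_c^\infty(0,\infty)$ with zero integral. So $q(a)$ is the infimum of the right side over such $f$ with $f=a$ on $\mathbb T$. It follows that
$$q(\phi(a))\le q(a)\quad\text{for every 1-Lipschitz }\phi\text{ with }\phi(0)=0.\tag{6.1}$$
Take $\phi=|\cdot|$, and let $a$ be a difference of two basis vectors. This shows that $\mathsf R^{-1}$ has nonpositive off-diagonal entries.

Fix $t\in\mathbb T$ with $t\ge\tau/2$. The process $\xi_s=Z_s-Z_t\mathsf R(s,t)/\mathsf R(t,t)$ is independent of $Z_t$. Let $\Sigma$ be its covariance on $\mathbb T\setminus\{t\}$, so that $\Sigma^{-1}$ is a principal submatrix of $\mathsf R^{-1}$. The vector $\Sigma(\cdot,u)/\Sigma(u,u)$ is the unique minimiser of $q$ subject to $a_t=0$ and $a_u=1$. By (6.1) it takes values in $[0,1]$. Hence
$$0\le\Sigma(s,u)\le C\min(|s-t|,|u-t|)^{2\alpha}.\tag{6.2}$$
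For $\tau/4\le s<t$ we have $\Sigma(s,s)=\operatorname{Var}(Z_t\mid Z_s)\,\mathsf R(s,s)/\mathsf R(t,t)\ge c(t-s)^{2\alpha}$. Also $|\Sigma(s,u)-\Sigma(s,s)|\le C(t-s)^\alpha|u-s|^\alpha$. So for some $c'\in(0,1/2)$,
$$\Sigma(s,u)\ge c(t-s)^{2\alpha}\qquad\text{when }s\le u\le s+c'(t-s).\tag{6.3}$$

*Step 2: the shift.* Write $\omega=\omega_r$, and let $N$ be $N_{t,r}$ restricted to $\mathbb T$. All constants below are independent of $r,n,t$. The function $\omega(u)/u^{\alpha/2}$ is nondecreasing, $\omega(u)/u^{3\alpha/2}$ is nonincreasing, and $\omega(u)\ge u^\alpha$. By the Cauchy–Schwarz inequality,
$$|1-\mathsf R(s,t)/\mathsf R(t,t)|\le C\omega(|s-t|).\tag{6.4}$$
Dudley's bound gives $\mathbb E\sup_{|s-t|\le u}|Z_s-Z_t|\le Cu^\alpha$. Summing over $u=2^jr$, $j\in\mathbb Z$, and using (6.4), we get $\mathbb EN(\xi)\le C$.

Define a nonnegative vector $\mu$ and its image $\psi$ by
$$\mu_u=\Delta\,\omega(t-u)(t-u)^{-1-2\alpha}\mathbf 1_{\tau/4\le u<t},\qquad\psi=\Sigma\mu .$$
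By (6.2) and comparison of a decreasing function with its integral,
$$0\le\psi_s\le C\int_0^\infty\min(|s-t|,v)^{2\alpha}\,\omega(v)\,v^{-1-2\alpha}dv\le C\omega(|s-t|).$$
The range in (6.3) contains at least $c'(t-s)/\Delta$ grid points. Hence $\psi_s\ge c\,\omega(t-s)$ for $\tau/4\le s<t$.

*Step 3: conditioning.* Let $S_n$ be the first point of $\mathbb T$ at which $Z>\varphi$. Fix $z_0$, and take $z$ with
$$|z|\le z_0,\qquad0<z-\varphi(t)\le\omega(\Delta).\tag{6.5}$$
Given $S_n=t$ and $Z_t=z$, the vector $\xi$ is conditioned to lie in the decreasing product set
$$\mathcal B=\{a:\ a_s\le\varphi(s)-z\mathsf R(s,t)/\mathsf R(t,t)\text{ for all }s<t\}.$$
Since $\varphi$ decreases, (6.4) and (6.5) show that the bound at $s$ is at least $-(1+Cz_0)\omega(t-s)$. For $s<\tau/4$ it is at least $\varphi(\tau/4)-Cz_0$, which tends to infinity as $\varepsilon\to0$. By Step 2, there is $k=k(z_0)$ such that $\mathbb P(\xi-k\psi\in\mathcal B)\ge1/2$ for all $\varepsilon\le\varepsilon_0(z_0)$.

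The FKG inequality [13] states that, under a density satisfying $f(a\vee a')f(a\wedge a')\ge f(a)f(a')$, two nonincreasing functions are nonnegatively correlated. By Step 1, it applies to the law of $\xi$ and to this law conditioned on $\mathcal B$. Let $E^\pm=\{a:\ \pm a_s>m\,\omega(|s-t|)\text{ for some }s\}$. As $E^+$ is increasing,
$$\mathbb P(\xi\in E^+\mid\xi\in\mathcal B)\le\mathbb P(\xi\in E^+)\le C/m .$$
Both $\mathbf 1_{E^-}$ and $e^{-k\langle\mu,\cdot\rangle}$ are nonincreasing, and tilting by the latter shifts $\xi$ by $-k\psi$. So for $m>Ck$,
$$\mathbb P(\xi\in E^-\mid\xi\in\mathcal B)\le\frac{\mathbb E[\mathbf 1_{E^-\cap\mathcal B}(\xi)e^{-k\langle\mu,\xi\rangle}]}{\mathbb E[\mathbf 1_{\mathcal B}(\xi)e^{-k\langle\mu,\xi\rangle}]}\le2\,\mathbb P(\xi-k\psi\in E^-)\le\frac C{m-Ck}.$$
With (6.4), we conclude that $\mathbb P(N(Z)>m\mid S_n=t,Z_t=z)\le C(z_0)/m$.

*Step 4: proof of 1).* For small $\varepsilon$, on $\{\|Z\|_\infty\le z_0\}$ we have $\tau/2<S^0<T$ and $S_n\downarrow S^0$. The overshoot $Z_{S_n}-\varphi(S_n)$ is at most the oscillation of $Z-\varphi$ over one step. This is a.s. $o(\Delta^{\alpha/2})$, so (6.5) holds for large $n$. Moreover, $N_{S^0,r}(Z)$ is at most the lower limit of its grid versions at $S_n$. Fatou's lemma gives
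$$\mathbb P(N_{S^0,r}(Z)>m)\le\mathbb P(\|Z\|_\infty>z_0)+C(z_0)/m,$$
which proves 1).

*Step 5: proof of 2).* By (2.1) and the strong Markov property of $B$,
$$\lambda^{-\alpha}(Z_{S^0+\lambda s}-Z_{S^0})=H_s+\hat Z_s,$$
where $H$ is $\mathcal F_{S^0}$-measurable and $\hat Z$ is a copy of $Z$ independent of $\mathcal F_{S^0}$. Call $j$ good if $\sup_{s\le2^{j+1}}|H_s|\le m2^{j\alpha}$. Let $e>0$. By 1) with $r=2^{j+1}\lambda$, we can choose $m$ so that each $j$ is good with probability at least $1-e-o(1)$. By Markov's inequality, at least $J/2$ of the indices in $[j_0,j_0+J)$ are good, with probability at least $1-2e-o(1)$.

Consider the events $\hat E_j=\{\hat Z>m2^{j\alpha}\text{ on }[2^j,2^{j+1}]\}$. They form a stationary sequence, and their probability is positive by the Cameron–Martin theorem. Brownian scaling is mixing, so their covariances tend to $0$ with the lag. By Chebyshev's inequality, the probability that none of them occurs in a given set of at least $J/2$ of these indices tends to $0$ as $J\to\infty$, uniformly in the set. The good indices are independent of $\hat Z$, and $\hat E_j$ implies $E_j$ when $j$ is good. This proves 2). ∎

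*Proof of Lemma 4.1.* We work conditionally on $\mathcal F_0$. Consider the process $u\mapsto\zeta_0+\int_0^uK(r-s)(\mu_sds+dB_s)$ in the time scale $q=\int_0^uK(r-s)^2ds$. It becomes a process $\xi$ with $d\xi_q=m_q\,dq+dW_q$, where $W$ is a Brownian motion and $|m|\le C_1:=C_0/K(1)$. We have $\zeta=\xi_q$ at $q=c_\alpha r^{2\alpha}$.

We use the comparison method of [12]. By Tanaka's formula and Skorokhod's lemma, $|\xi-x|$ lies between two reflected Brownian motions started at $a=|\zeta_0-x|$, with drifts $-C_1$ and $C_1$. For drift $\kappa$, the density at $0$ at time $q$ is
$$2q^{-1/2}\Phi'(z)-2\kappa\Phi(-z),\qquad z=(a+\kappa q)/\sqrt q .$$
For $\kappa=-C_1$ this is at most $Cq^{-1/2}$. For $\kappa=C_1$ it is continuous in $a$, and positive by Mills' inequality. This gives the upper and lower bounds on the density $f_q$ of $\xi_q$.

Finally, let $g_q$ be the heat kernel. Itô's formula gives
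$$f_q(x)=g_q(x-\zeta_0)+\int_0^q\mathbb E\big[m_u\,g'_{q-u}(\xi_u-x)\big]du .$$
We have $f_u\le Cu^{-1/2}$ and $\|g_v'(\cdot-x)-g_v'(\cdot-x')\|_{\mathbf L^1}\le Cv^{-3/4}|x-x'|^{1/2}$. Since $\int_0^qu^{-1/2}(q-u)^{-3/4}du$ is finite, the Hölder bound follows. ∎
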